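# Support Vector Machines on Weakly Separable Distributions: The Worst-Case Error for Every Regularization Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $q$-norm support vector machine with offset, $1\le q<\infty$, on noiseless distributions whose two classes may touch. For separation exponent $\theta$ and kernels of polynomial complexity exponent $0<s<2$, we determine the expected misclassification error, in the worst case over kernels and distributions, up to constant factors. The formula holds for every sample size $m\ge2$ and every regularization parameter $1\le C\le\infty$. When the separating function lies in the hypothesis space, the hard margin classifier has worst-case error of order $m^{-(2\theta-s)/(2\theta+s)}$ for $\theta>s/2$, and it can be inconsistent for $\theta\le s/2$. Under the same assumption it is consistent for every Mercer kernel on a compact space if $\theta\ge1$, and this threshold cannot be lowered. Margin bounds require $\theta>s$ and $\theta>2$, respectively. The improvement comes from replacing the margin attained on the sample by its geometric mean with the margin of the bulk of the distribution. The worst-case formula also covers separating functions that can only be approximated from the hypothesis space at a polynomial rate.

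**Keywords:** support vector machine, weakly separable distribution, regularization parameter, hard margin classifier, margin bound, lower bound

## 1. Introduction

This paper determines how the error of a support vector machine (SVM) depends on the regularization parameter when the classes are separable with zero margin. Our main interest is in weak regularization, including no regularization at all.

Let $X$ be a compact metric space, $Y=\{1,-1\}$, and $\rho$ a Borel probability measure on $Z=X\times Y$. The misclassification error of $f:X\to\mathbb R$ is $\mathcal R(\operatorname{sgn}f)=\rho\{\operatorname{sgn}f(x)\ne y\}$. Let $K$ be a Mercer (continuous, symmetric, positive semidefinite) kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$. Put $K_x=K(x,\cdot)$ and $\kappa=\sup_x\|K_x\|_K$. Elements of $\overline{\mathcal H}_K=\mathcal H_K+\mathbb R$ are written $f=f^*+b$ and are regarded as pairs $(f^*,b)$.

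Given independent samples $\mathbf z=(x_i,y_i)_{i=1}^m$ from $\rho$, the SVM computes

$$f_{\mathbf z}\in\arg\min_{f\in\overline{\mathcal H}_K}\Big\{\frac12\|f^*\|_K^2+\sum_i\ell(y_if(x_i))\Big\},\qquad \ell(v)=\frac Cm(1-v)_+^q. \tag{1}$$

We allow $1\le q<\infty$ and $1\le C\le\infty$. The value $C=\infty$ gives the *hard margin classifier*, for which $\ell=0$ on $[1,\infty)$ and $\ell=\infty$ elsewhere. If all labels agree, we take $f_{\mathbf z}$ to be that label. Otherwise any measurable choice of minimizer is allowed. We write $\mathcal E_{\mathbf z}(f)=\frac1m\sum_i(1-y_if(x_i))_+^q$.

**Definition 1** *Let $0<\theta<\infty$ and $0<r\le1$. The distribution $\rho$ has* separation exponent $\theta$ *and* regularity $r$ *if there is $F\in C(X)$ with two properties. First, the margin $\gamma(x,y)=yF(x)$ satisfies*

$$\rho\{\gamma<\tau\}\le c_1\tau^\theta,\qquad\forall\tau>0. \tag{2}$$

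*Second, for every $0<\varepsilon\le1$ there is $g_\varepsilon\in\overline{\mathcal H}_K$ with*

$$\|F-g_\varepsilon\|_\infty\le\varepsilon^r,\qquad\|g_\varepsilon^*\|_K\le\varepsilon^{r-1}. \tag{3}$$

For $r=1$, condition (3) says that $F\in\overline{\mathcal H}_K$ and $\|F^*\|_K\le1$. These are the weakly separable distributions of Chen, Wu, Ying and Zhou (2004). Smaller $r$ admits separating functions outside the hypothesis space.

**Definition 2** *The kernel $K$ has* complexity exponent $s>0$ *if the covering numbers in $C(X)$ of the unit ball $\mathcal B$ of $\mathcal H_K$ satisfy*

$$\log\mathcal N(\mathcal B,\eta)\le c_0\eta^{-s},\qquad\forall\eta>0. \tag{4}$$

Our main result is stated in terms of

$$t=\max\big\{C^{-\frac1{r\theta+2}},\,m^{-\frac1{r\theta}}\big\},\qquad
\Psi_s(m,C)=\min\Big\{1,\ \max\Big\{t^{r\theta},\ \Big(\frac{t^{-(2-r)s/2}}m\Big)^{\frac{2\theta}{2\theta+s}}\Big\}\Big\}. \tag{5}$$

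Note that $\Psi_s\ge1/m$. The letters $c,c'$ denote positive constants that may change from line to line. They depend at most on $q,\theta,r,s,c_0,c_1,\kappa$, and never on $m$ or $C$.

**Theorem 3** *Let $0<\theta<\infty$, $0<r\le1$ and $0<s<2$.*

(a) *If (2), (3) and (4) hold, then for all $m$ and $1\le C\le\infty$,*
$$E\,\mathcal R(\operatorname{sgn}f_{\mathbf z})\le c\,\Psi_s(m,C).$$
*Without (4), the same bound holds with $\Psi_2$ in place of $\Psi_s$.*

(b) *For every $m\ge2$ and $1\le C\le\infty$ there is a pair $(K,\rho)$ satisfying (2), (3) and (4), with $c_0,c_1,\kappa$ bounded in terms of $s$ and $\theta$, such that*
$$E\,\mathcal R(\operatorname{sgn}f_{\mathbf z})\ge c'\,\Psi_s(m,C).$$

(c) *There are $p>0$ and a single pair $(K,\rho)$ satisfying (2), (3) and (4) such that, uniformly in $1\le C\le\infty$,*
$$\lim_{m\to\infty}\operatorname{Prob}\big\{\mathcal R(\operatorname{sgn}f_{\mathbf z})\ge(\log m)^{-p}\,\Psi_s(m,C)\big\}=1.$$

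Our second result identifies the exponents for which consistency needs no regularization, including the borderline cases.

**Theorem 4** *Let $r=1$.*

(a) *If $\theta\ge1$, then for every Mercer kernel $E\,\mathcal R(\operatorname{sgn}f_{\mathbf z})\to0$ as $m\to\infty$ and $C\to\infty$. The growth of $C$ is unrestricted, and $C=\infty$ is allowed.*

(b) *The same holds if $K$ has complexity exponent $s<2$ and $\theta>s/2$.*

(c) *If $0<\theta\le s/2<1$, there are a kernel with complexity exponent $s$ and a distribution with separation exponent $\theta$ for which the hard margin classifier satisfies $\liminf_{m\to\infty}E\,\mathcal R(\operatorname{sgn}f_{\mathbf z})>0$.*

The mechanism is easiest to describe for $r=1$ and $C=\infty$. Let $\gamma_{\mathbf z}=1/\|f^*_{\mathbf z}\|_K$ be the margin attained on the sample. The Lagrange multipliers of (1) sum to $\gamma_{\mathbf z}^{-2}$. However, the points with $\gamma\ge\tau$ carry multipliers of total mass at most $(\gamma_{\mathbf z}\tau)^{-1}$. We show that the error on a region is controlled by the multiplier mass in that region. The usual sample error $\gamma_{\mathbf z}^{-s}/m$ is thereby replaced by

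$$\rho\{\gamma<\tau\}+\frac{(\sqrt{\gamma_{\mathbf z}\tau})^{-s}}m .$$

The lower bounds show that one training point of small margin can impose this much multiplier mass on the others, and so cause the SVM to fit them with irrelevant features.

Section 2 gives the learning rates and compares them with earlier work. Sections 3–5 prove the upper bounds, and Sections 6 and 7 prove the lower bounds.

## 2. Learning Rates and Comparison with Earlier Bounds

Take $r=1$ and $C=m^\beta$, where $\beta=\infty$ stands for the hard margin. With $\bar s=\min\{s,2\}$, define

$$\zeta(\beta)=\begin{cases}
\dfrac{\beta\theta}{\theta+2},&0<\beta\le\dfrac{\theta+2}{\theta+\bar s},\\[3mm]
\dfrac{2\theta}{2\theta+\bar s}\Big(1-\dfrac{\bar s\beta}{2(\theta+2)}\Big)_+,&\dfrac{\theta+2}{\theta+\bar s}\le\beta\le\dfrac{\theta+2}{\theta},\\[3mm]
\dfrac{(2\theta-\bar s)_+}{2\theta+\bar s},&\dfrac{\theta+2}{\theta}\le\beta\le\infty.
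\end{cases}$$

**Corollary 5** *Let $\theta,s>0$, $0<\beta\le\infty$ and $0<\delta<1$. Then $\zeta(\beta)$ is the largest $\zeta$ such that $\mathcal R(\operatorname{sgn}f_{\mathbf z})=O(m^{-\zeta})$ with confidence $1-\delta$ for every kernel with complexity exponent $s$ and every distribution with separation exponent $\theta$ and regularity $1$.*

**Proof** Substitution in (5) gives $\Psi_{\bar s}(m,m^\beta)=m^{-\zeta(\beta)}$. The upper bound follows from Theorem 3(a) and Markov's inequality. For $s<2$, Theorem 3(c) excludes every larger exponent. For $s\ge2$, apply Theorem 3(c) with exponents $s'<2$ and let $s'\to2$. ■

Chen et al. (2004) obtained the exponent $\theta/(\theta+s+\theta s)$ at $\beta=(\theta+2)/(\theta+s+\theta s)$. Their Problem 12 asks for the best exponent and the best $C$. By Corollary 5, their rate is exact for their choice of $C$. The best exponent is $\theta/(\theta+\bar s)$, and it is attained only at $\beta=(\theta+2)/(\theta+\bar s)$.

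For $s<2$, the upper bound on the first branch of $\zeta$, including its peak, already follows from the margin bounds of Bartlett (1998); see also Shawe-Taylor et al. (1998). In our notation these give the order

$$t^{r\theta}+t^{-s}/m. \tag{6}$$

The other two branches need a different argument. For $r=1$ and $C=\infty$, the bound (6) is $m^{s/\theta-1}$ and is vacuous unless $\theta>s$. For arbitrary kernels, the sharp margin bound is due to Hanneke and Kontorovich (2026). For the hard margin classifier without offset, it has order $(\kappa^2\gamma_{\mathbf z}^{-2}+\log(1/\delta))/m$. Here this gives $m^{2/\theta-1}$ and requires $\theta>2$. Theorem 3 gives $m^{-(\theta-1)/(\theta+1)}$ for all $\theta>1$, and Theorem 4 gives consistency at $\theta=1$.

This gap cannot be closed by a bound that holds uniformly over separators of nearly maximal margin. For $s/2<\theta<s<2$, Remark 15 exhibits a separator whose margin is $1-o(1)$ times the maximum and whose error stays bounded away from zero.

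Oracle inequalities for SVMs (e.g. Blanchard, Bousquet and Massart, 2008; Steinwart and Christmann, 2008) measure approximation through the regularization error. Under Definition 1 this error is $O(C^{-r\theta/(r\theta+2)})$, a rate that involves only the product $r\theta$. Under weak regularization, the worst-case error (5) depends on $r$ and $\theta$ separately. Formula (6) is recovered in the limit $r\to0$ with $r\theta$ fixed.

Paccolat, Spigler and Wyart (2020) and Cui et al. (2022) use methods of statistical physics to predict SVM learning curves for specific data models without a margin. Rakhlin and Zhai (2019) prove inconsistency of a kernel interpolant under label noise, whereas Theorem 4(c) involves no noise. Glasgow et al. (2023) give high-dimensional models in which maximizing the margin succeeds although uniform convergence fails.

**Example 1** *Let $X=[0,1]^n$ and let $\mathcal H_K$ be the Sobolev space $H^\nu$ with $\nu>n/2$, so that $s=n/\nu$ (Birman and Solomyak, 1967). Suppose that $\rho_X$ has a bounded density and $y=\operatorname{sgn}F(x)$, where $F$ is smooth and $\nabla F\ne0$ on $\{F=0\}$. After rescaling $F$, we have $r=\theta=1$. The hard margin classifier therefore has expected error $O(m^{-(2\nu-n)/(2\nu+n)})$ for every $\nu>n/2$. The bound (6) is informative only for $\nu>n$.*

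Our lower bounds use specially constructed kernels. We do not claim that the rate in Example 1 is sharp for the Sobolev kernel itself.

## 3. Bounding the Multipliers

In this section the sum in (1) may run over $m$ or $m+1$ independent points, with the same function $\ell$. The second case is needed in Section 5.

Let $f$ be a minimizer and $\xi_i=(1-y_if(x_i))_+$. The optimality conditions provide multipliers $\alpha_i\ge0$ such that

$$f^*=\sum_i\alpha_iy_iK_{x_i},\qquad\sum_i\alpha_iy_i=0,\qquad-\alpha_i\in\partial\ell(y_if(x_i)). \tag{7}$$

In particular:

- $\alpha_i>0$ implies $y_if(x_i)=1-\xi_i$;
- $\alpha_i=0$ implies $y_if(x_i)\ge1$;
- if $C<\infty$, then $\alpha_i\le q\frac Cm\xi_i^{q-1}$ (with $0^0=1$), and equality holds when $\xi_i>0$.

By convexity of $\ell$, raising the margin of a point cannot raise its multiplier. The offset is handled by the following identity. If $h^*=\sum_j\lambda_jK_{x_j}$ and $\sum_j\lambda_j=0$, then

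$$\langle h^*,g^*\rangle_K=\sum_j\lambda_jg(x_j),\qquad\forall g\in\overline{\mathcal H}_K. \tag{8}$$

Put $S=\sum_i\alpha_i$ and $\Lambda=\max\{1,S\}$. Taking $h=g=f$ in (8) gives

$$S=\|f^*\|_K^2+q\sum_i\ell(y_if(x_i)). \tag{9}$$

The next lemma tests the expansion (7) against the separating function, as in Novikoff's (1962) analysis of the perceptron.

**Lemma 6** *Under (3), $\sum_i\alpha_i\gamma(x_i,y_i)\le2\Lambda^{1-r/2}$.*

**Proof** Take $\varepsilon=\Lambda^{-1/2}$. By (3), (8) and (9),
$$\sum_i\alpha_iy_iF(x_i)\le\varepsilon^rS+\langle f^*,g_\varepsilon^*\rangle_K\le\varepsilon^r\Lambda+\varepsilon^{r-1}\Lambda^{1/2}=2\Lambda^{1-r/2}.\qquad■$$

By (2), $\gamma>0$ almost surely, so all terms of this sum are nonnegative. To bound $\Lambda$ we compare $f$ with multiples of $g_\varepsilon$, following Chen et al. (2004, Theorem 10).

**Lemma 7** *Assume (2) and (3), and let $t$ be given by (5).*

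(a) *If $C<\infty$, then $E\,S/C\le c\,t^{r\theta}$.*

(b) *Let $0<p\le1$. If $t=C^{-1/(r\theta+2)}$, or if $p<r\theta/2$, then $E\,\Lambda^p\le c\,t^{-2p}$, where $c$ may also depend on $p$.*

**Proof** Let $N(\varepsilon)$ be the number of sample points with $\gamma<2\varepsilon^r$. Then $E\,N(\varepsilon)\le cm\varepsilon^{r\theta}$. The function $h=\varepsilon^{-r}g_\varepsilon$ satisfies $\|h^*\|_K\le1/\varepsilon$ and $yh(x)\ge\varepsilon^{-r}\gamma(x,y)-1$. Its margin is thus at least $-1$ almost surely, and at least $1$ where $\gamma\ge2\varepsilon^r$. In particular, the hard margin problem is almost surely feasible.

By (9), $S$ is at most $q+2$ times the minimum in (1). Hence

$$S\le(q+2)\Big(\frac1{2\varepsilon^2}+2^q\frac CmN(\varepsilon)\Big), \tag{10}$$

where $\infty\cdot0=0$. Taking $\varepsilon=t$ gives $E\,S\le c(t^{-2}+Ct^{r\theta})$. Since $Ct^{r\theta+2}\ge1$, this proves (a). If $t=C^{-1/(r\theta+2)}$, it also gives $E\,\Lambda\le ct^{-2}$, and (b) follows from Jensen's inequality.

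If $t=m^{-1/(r\theta)}$, then (10) gives
$$\operatorname{Prob}\{\Lambda>(q+2)\varepsilon^{-2}\}\le\operatorname{Prob}\{N(\varepsilon)\ge1\}\le c(\varepsilon/t)^{r\theta},\qquad0<\varepsilon\le1 .$$
Integrating this tail proves (b) for $p<r\theta/2$. ■

## 4. Error Analysis by Covering Numbers

Fix a region $G\subset Z$ and condition on the sample points outside it. The solutions that the remaining points can produce with a small multiplier mass form a set of small entropy, even when their norms are large.

**Proposition 8** *Assume (4). Fix a measurable set $G\subset Z$, $A\ge1$ and $0<\delta<1$. With confidence $1-\delta$, the conditions*

$$\sum_{i:\,(x_i,y_i)\in G}\alpha_i\le A,\qquad\|f^*_{\mathbf z}\|_K\le A \tag{11}$$

*imply*
$$\rho\{(x,y)\in G:yf_{\mathbf z}(x)\le0\}\le c\Big(\mathcal E_{\mathbf z}(f_{\mathbf z})+\frac{A^{s/2}+\log(2/\delta)}m\Big).$$

**Proof** We may assume $\rho(G)>0$. Condition on the set $O$ of indices falling outside $G$ and on the corresponding points. The other $n=m-|O|$ points are independent with law $\rho(\cdot\,|\,G)$.

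*Step 1: A set containing the solution.* Let $\mathcal F$ consist of all $f=f^*+b$ with $\|f^*\|_K\le A$ and $|b|\le1+\kappa A$ that have a representation
$$f^*=\sum_{i\in O}\alpha_iy_iK_{x_i}+\int K_x\,d\nu(x),\qquad\sum_{i\in O}\alpha_iy_i+\nu(X)=0 .$$
Here the $\alpha_i$ are any numbers with $-\alpha_i\in\partial\ell(y_if(x_i))$, and $\nu$ is any finitely supported signed measure of total variation at most $A$. The set $\mathcal F$ does not depend on the sample points in $G$.

The offset of $f_{\mathbf z}$ satisfies $|b|\le1+\kappa\|f^*_{\mathbf z}\|_K$, as in Chen et al. (2004, Lemma 16). If all labels agree, this holds by our convention. Otherwise, a larger offset would either be infeasible or could be moved toward zero to reduce the objective. Thus (7) and (11) imply $f_{\mathbf z}\in\mathcal F$.

Let $f,f'\in\mathcal F$ and $h=f-f'$. By (8),
$$\|h^*\|_K^2=\sum_{i\in O}(\alpha_i-\alpha_i')y_ih(x_i)+\int h\,d(\nu-\nu').$$
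Each term of the sum is nonpositive because $\partial\ell$ is monotone. Therefore

$$\|h^*\|_K^2\le2A\|h\|_\infty. \tag{12}$$

*Step 2: Covering $\mathcal F$.* Let $\mathcal F'\subset\mathcal F$ have diameter at most $\eta$ in $C(X)$. Fix $f_0\in\mathcal F'$ and $x_0\in X$. For $f\in\mathcal F'$, the difference $h=f-f_0$ satisfies $|h(x_0)|\le\eta$ and, by (12), $\|h^*\|_K\le\sqrt{2A\eta}$.

Cover $\sqrt{2A\eta}\,\mathcal B$ by balls of radius $\eta/16$ in $C(X)$, and cover $[-\eta,\eta]$ by eight intervals of length $\eta/4$. Classify $f$ by the first ball containing $h^*$ and the first interval containing $h(x_0)$. If $g$ is the difference of two members of one class, then
$$\|g\|_\infty\le|g(x_0)|+2\|g^*\|_\infty\le\eta/2.$$
So $\mathcal F'$ splits into at most $8\exp\{c_0(512A/\eta)^{s/2}\}$ sets of diameter at most $\eta/2$.

The diameter of $\mathcal F$ is at most $2^J$, where $J=\lceil\log_2(2+4\kappa A)\rceil$. Apply the splitting successively with $\eta=2^J,2^{J-1},\dots,1/2$. This partitions $\mathcal F$ into $M$ sets of diameter at most $1/4$, where
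$$\log M\le(J+2)\log8+c_0\sum_{j\ge-1}(512A\,2^{-j})^{s/2}\le cA^{s/2}.$$

*Step 3: A union bound.* Choose $f_k$ in the $k$-th set and let $G_k=\{(x,y)\in G:yf_k(x)\le1/4\}$. For every $f$ in that set,
$$G\cap\{yf(x)\le0\}\subset G_k\subset\{yf(x)\le1/2\}.$$
Let $N_k$ count the sample points in $G_k$. By Chernoff's bound, a binomial variable $N$ satisfies $E\,N\le2N+8\log(1/\delta')$ with confidence $1-\delta'$. Apply this conditionally to each $N_k$, and unconditionally to $n$. With confidence $1-\delta$,
$$n\rho(G_k\,|\,G)\le2N_k+8\log\frac{2M}\delta\quad\text{for all }k,\qquad m\rho(G)\le2n+8\log\frac2\delta .$$
Hence $m\rho(G_k)\le4N_k+24\log(2M/\delta)$. If $f_{\mathbf z}$ lies in the $k$-th set, then $N_k\le2^qm\,\mathcal E_{\mathbf z}(f_{\mathbf z})$. The result follows. ■

Combining this with Lemma 6 gives a data-dependent bound.

**Theorem 9** *Assume (2), (3) and (4). For $1\le C\le\infty$ and $0<\delta<1$, with confidence $1-\delta$,*
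$$\mathcal R(\operatorname{sgn}f_{\mathbf z})\le c\Big\{\mathcal E_{\mathbf z}(f_{\mathbf z})+\Big(\frac{\Lambda^{(2-r)s/4}}m\Big)^{\frac{2\theta}{2\theta+s}}+\frac{\log(2/\delta)}m\Big\}.$$

**Proof** For integers $j\ge0$, set
$$\tau_j=\Big(\frac{2^{j(2-r)s/4}}m\Big)^{\frac2{2\theta+s}},\qquad A_j=\frac{2\cdot2^{j(1-r/2)}}{\tau_j}.$$
Then $A_j^{s/2}/m=2^{s/2}\tau_j^\theta$. For every $j$ with $\tau_j\le1$, apply Proposition 8 with $G=\{\gamma\ge\tau_j\}$, $A=A_j$ and failure probability $2^{-j-1}\delta$. For these $j$ we have $A_j\ge2^{j/2}$, and hence $j+1\le cA_j^{s/2}$.

Now choose $j$ with $2^{j-1}<\Lambda\le2^j$. If $\tau_j>1$, the asserted bound is trivial for large enough $c$. Otherwise (11) holds by Lemma 6 and (9). Adding $\rho\{\gamma<\tau_j\}\le c_1\tau_j^\theta$ to the bound of Proposition 8 completes the proof. ■

**Proof of Theorem 3(a) under (4).** Integrate the tail in Theorem 9. For $C<\infty$, (9) gives $\mathcal E_{\mathbf z}(f_{\mathbf z})\le S/C$, whose mean is at most $ct^{r\theta}$. For $C=\infty$ this term vanishes.

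The power of $\Lambda$ in Theorem 9 is
$$p=\frac{(2-r)s}4\cdot\frac{2\theta}{2\theta+s}<\frac{(2-r)s}4<1.$$
If $t=C^{-1/(r\theta+2)}$ or $(2-r)s/2\le r\theta$, Lemma 7(b) applies and gives the claim. In the remaining case, $t=m^{-1/(r\theta)}$ and $t^{-(2-r)s/2}\ge m$. Then $\Psi_s=1$ and there is nothing to prove. ■

Theorem 4(b) follows, because for $r=1$ we have $t\to0$ and $t^{-s/2}/m\le m^{s/(2\theta)-1}\to0$.

## 5. Error Analysis for Arbitrary Kernels

Without (4) we use a leave-one-out argument. The connection between leave-one-out errors and large multipliers is classical (Jaakkola and Haussler, 1999; Vapnik and Chapelle, 2000). We need a version that allows an offset and involves only the local oscillation of the kernel.

Let $d>0$. Partition $X$ into $M$ cells such that $\|K_x-K_{x'}\|_K\le d$ within each cell. Let $f$ minimize (1) over $m+1$ points, with multipliers $\alpha_i$. Let $f^{(i)}$ be the SVM trained without the $i$-th point. Call $i$ an *error* if $y_if^{(i)}(x_i)\le0$, and call it *light* if
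$$\alpha_i\le\min\{1/(8d^2),\ 2^{-q}C/m\}.$$

**Lemma 10** *There are at most $c_qM$ light errors, where $c_q$ depends only on $q$.*

**Proof** A light index $j$ has $y_jf(x_j)>1/2$. Suppose also that $\alpha_j>0$. We claim that lowering its margin by at least $1/4$ multiplies its multiplier by at least $1+\lambda_q$, where $\lambda_q>0$ depends only on $q$. For $q>1$, the slack grows by a factor of at least $3/2$, so the multiplier grows by a factor of at least $(3/2)^{q-1}$. For $q=1$, the new multiplier is $C/m\ge2\alpha_j$. For $C=\infty$, such a decrease is infeasible.

Let $i$ be a light error. Write $h=f-f^{(i)}$ and $\Delta_j=y_jh(x_j)$, so that $\Delta_i>1/2$. If $\alpha'_j$ are the multipliers of $f^{(i)}$, then (8) gives

$$\|h^*\|_K^2+\sum_{j\ne i}(\alpha'_j-\alpha_j)\Delta_j=\alpha_i\Delta_i. \tag{13}$$

Every term on the left is nonnegative.

Consider the set $T$ of light errors with positive multiplier, a given label, and input in a given cell. If $T$ is nonempty, choose $i\in T$ with the smallest multiplier. By (13),
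$$d\|h^*\|_K\le\sqrt{\Delta_i/8}\le\Delta_i/2.$$
Thus $\Delta_j\ge\Delta_i/2\ge1/4$ for all $j\in T$. Using (13) again,
$$(|T|-1)\lambda_q\alpha_i\Delta_i/2\le\alpha_i\Delta_i,$$
so $|T|\le1+2/\lambda_q$. There are $2M$ such sets.

Finally, suppose that $i\ne j$ are errors with the same label and $\alpha_i=\alpha_j=0$. Then (13) forces $h^*=0$. Hence $\Delta_j=\Delta_i>0$, and so $\alpha'_j=0$. It follows that $y_jf^{(i)}(x_j)\ge1>y_if^{(i)}(x_i)$, and therefore $y_jf(x_j)>y_if(x_i)$. Exchanging $i$ and $j$ gives a contradiction. So at most two errors have multiplier zero. ■

**Theorem 11** *Assume (2) and (3). Suppose that $r\theta\ge2-r$ or $t=C^{-1/(r\theta+2)}$. Then, with $c$ independent of $d$ and $M$,*
$$E\,\mathcal R(\operatorname{sgn}f_{\mathbf z})\le c\Big\{\frac Mm+t^{r\theta}+\Big(\frac{d^2t^{r-2}}m\Big)^{\frac\theta{\theta+1}}\Big\}.$$

**Proof** Put $n=m+1$. For $k\ge1$, let $\tau_k=(k/n)^{1/\theta}$, and let $N_k$ count the points with $\gamma<\tau_k$. This is a binomial variable with mean at most $c_1k$, so $E\exp\{N_k-(2c_1+1)k\}\le e^{-k}$. Consequently $V=\sup_k(N_k-(2c_1+1)k)_+$ satisfies $E\,V\le1$.

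At most $2^qmS/C$ indices have $\alpha_i>2^{-q}C/m$. By Lemma 6, at most $N_k+16d^2\Lambda^{1-r/2}/\tau_k$ indices have $\alpha_i>1/(8d^2)$. This holds for all $k$ simultaneously. Put $Q=d^2\Lambda^{1-r/2}/n$ and take $k=\lceil nQ^{\theta/(\theta+1)}\rceil$. By Lemma 10, the total number of errors is at most
$$cM+2^qmS/C+V+cnQ^{\theta/(\theta+1)}.$$

The expected number of errors is at least $nE\,\mathcal R(\operatorname{sgn}f_{\mathbf z})$. It remains to apply Lemma 7 with $p=(1-r/2)\theta/(\theta+1)$. This is allowed because $r\theta\ge2-r$ implies $p<r\theta/2$. ■

**Proof of Theorem 3(a) without (4).** Take $M=1$ and $d=2\kappa+1$. If the hypothesis of Theorem 11 fails, then $\Psi_2=1$. ■

**Proof of Theorem 4(a).** For $r=1$ and $\theta\ge1$, we have $t^{-1}\le m$ and $t\to0$. Since $K$ is continuous and $X$ is compact, a finite partition exists for every $d>0$. Theorem 11 gives
$$\limsup E\,\mathcal R(\operatorname{sgn}f_{\mathbf z})\le c\,d^{2\theta/(\theta+1)}.$$
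Let $d\to0$. ■

## 6. Lower Bounds for Every Regularization Parameter

We use a feature space that fits a random sample at moderate cost but cannot fit the underlying distribution. Its construction is in Appendix A.

**Lemma 12** *Let $0<s<2$ and $L=\lfloor2/s\rfloor+1$. There are a compact metric space $\Omega$ with a probability measure $\mu$, a Hilbert space $W$, a continuous map $\psi:\Omega\to W$ and a constant $c_2=c_2(s)$ with the following properties. Write $g(\omega)=\langle g,\psi(\omega)\rangle$ for $g\in W$.*

(a) *The unit ball of $W$ has covering numbers in $C(\Omega)$ at most $\exp\{c_2\eta^{-s}\}$.*

(b) *Every $g\in W$ satisfies $\mu\{g\le0\}\ge1/L$.*

(c) *For independent $\omega_1,\dots,\omega_n$ with law $\mu$, the quantity*
$$I(\omega_1,\dots,\omega_n)=\min\{\|g\|:g(\omega_i)\ge1\text{ for all }i\}$$
*has mean at most $c_2n^{1/s}$.*

All our examples have the following form. Let $U$ be a compact subset of a Hilbert space, with a probability measure $P$. Put

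$$X=U\times Y,\qquad K((u,y),(u',y'))=\mathbf 1_{\{y=y'\}}\langle u,u'\rangle. \tag{14}$$

Let $\rho$ be the law of $((u,y),y)$, where $u\sim P$ and $y$ is an independent uniform sign. By (7),
$$yf_{\mathbf z}(u,y)=\langle w_y,u\rangle+yb,\qquad w_y=\sum_{i:\,y_i=y}\alpha_iu_i .$$

If both labels occur, then $|b|\le1$. Indeed, suppose $yb>1$. The inequality $0\le\|w_y\|^2\le(1-yb)\sum_{y_i=y}\alpha_i$ forces the multipliers of label $y$ to vanish. By (7), all multipliers then vanish. A point of the other label would have margin below $-1$ and multiplier zero, which is impossible. We may therefore choose a label $y$ with

$$-1\le yb\le0. \tag{15}$$

A *bulk* is a subset $\{a(\psi(\omega)-\tau e):\omega\in\Omega\}$ of $U$, where $a,\tau>0$ and $e$ is a unit vector orthogonal to a copy of $W$. We require that all other points of $U$ be orthogonal to this copy of $W$, and that $\omega$ have conditional law $\mu$ on the bulk.

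**Lemma 13** *Let $y$ satisfy (15). Suppose that $n$ sample points of label $y$ lie in a given bulk. Let $A$ be the sum of their multipliers, and let $I$ be the quantity in Lemma 12(c) for these points.*

(a) *If $\langle w_y,e\rangle>0$, then $f_{\mathbf z}$ misclassifies at least a fraction $1/L$ of the bulk with label $y$.*

(b) *If $\langle w_y,e\rangle\le0$, then $A\le2I^2/a^2$. If also $C<\infty$, then $A\le q4^qnC/m$.*

**Proof** The component of $w_y$ in $W$ is $g=a\sum_i\alpha_i\psi(\omega_i)$, summed over these $n$ points. The margin at a bulk point is
$$ag(\omega)-a\tau\langle w_y,e\rangle+yb.$$
In case (a) this is negative wherever $g(\omega)\le0$, so Lemma 12(b) applies.

In case (b), $\alpha_i>0$ implies $ag(\omega_i)\le2-\xi_i$. Hence
$$0\le\|g\|^2\le2A-\sum_i\alpha_i\xi_i.$$
If $g_0$ attains $I$, then $aA\le\langle g,g_0\rangle\le I\sqrt{2A}$, which gives the first bound. The displayed inequality also shows that at least half of $A$ is carried by points with $\xi_i\le4$. Each of these has $\alpha_i\le q4^{q-1}C/m$, which gives the second bound. ■

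**The construction.** Take finitely or countably many triples $(a_j,t_j,\tau_j)\in(0,1]^3$ with $\sum_ja_j^{\min\{s,1\}}\le1$. Choose unit vectors $e_*,e_j,e'_j$ and copies $(W_j,\psi_j)$ of $(W,\psi)$, all mutually orthogonal. Block $j$ consists of

- a *lever* $a_j(t_je'_j+t_j^re_j)$, with $P$-mass $\frac12a_j^{2\theta+1}t_j^{r\theta}$;
- a bulk $\{a_j(\psi_j(\omega)-\tau_je_j):\omega\in\Omega\}$, with $P$-mass $\frac12a_j^{2\theta+1}\tau_j^\theta$.

These masses sum to at most $1$, and we put the remainder at $e_*$. Let $U$ consist of the blocks, $e_*$ and the origin. It is compact, because each block is compact and has norm $O(a_j)$.

To verify (4), restrict $\mathcal B$ to block $j$. By Lemma 12(a), the logarithm of its covering number is at most $c(a_j/\eta)^s$, with $c$ depending only on $s$. On all but finitely many blocks the zero function suffices as a center. Taking products of these covers and a cover of the values at $e_*$ proves (4).

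To verify (2) and (3), define, with finitely many nonzero terms at each point,
$$F(u,y)=\frac y4\Big(\langle u,e_*\rangle+\sum_ja_j\langle u,\,2t_j^{r-1}e'_j-e_j\rangle\Big).$$
Its margin $\gamma$ equals $a_j^2t_j^r/4$ on lever $j$, $a_j^2\tau_j/4$ on bulk $j$, and $1/4$ at $e_*$. The lever and the bulk each have mass $\frac12a_j(4\gamma)^\theta$, so (2) holds with $c_1=4^\theta$.

Obtain $g_\varepsilon$ from $F$ by deleting the vectors $e'_j$ with $t_j<\varepsilon$. Then $\|F-g_\varepsilon\|_\infty\le\varepsilon^r/2$, and
$$\|g_\varepsilon\|_K^2\le\frac2{16}\Big(1+\sum_ja_j^2(4\varepsilon^{2r-2}+1)\Big)\le\varepsilon^{2r-2}.$$
Thus (3) holds.

The lever pushes $w_y$ in the direction $e_j$, and the bulk pushes it in the opposite direction. The next lemma gives a condition under which the lever prevails. Write $\Psi=\Psi_s(m,C)$. Let $p_j=a_j^{2\theta+1}t_j^{r\theta}/4$ be the $\rho$-mass of lever $j$ with one given label. Let $\pi_j$ be the probability that this lever occurs more than $mp_j/6$ times with each of the two labels.

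**Lemma 14** *There is $\lambda\in(0,1)$, depending only on $q,\theta,r,s$, with the following property. Let $D\ge1$ and suppose that*

$$t\le t_j\le2Dt,\qquad\tau_j\le\lambda\,a_j^{2\theta+3}D^{-4-2/s}\,\Psi^{1/\theta}. \tag{16}$$

*Then, with probability at least $\pi_j(1-\frac1{4D})$,*
$$\mathcal R(\operatorname{sgn}f_{\mathbf z})\ge a_j^{2\theta+1}\tau_j^\theta/(4L).$$

**Proof** Write $a=a_j$ and $\tau=\tau_j$. Condition on the indices and labels of the sample points at lever $j$, and assume the event defining $\pi_j$. Both labels then occur. The lever has total mass at most $1/2$, so for each label the conditional mean number of points in bulk $j$ is at most $m\tau^\theta/2$. By Markov's inequality and Lemma 12(c), with conditional probability at least $1-\frac1{4D}$, both labels satisfy

$$n\le8Dm\tau^\theta,\qquad I\le16Dc_2n^{1/s}. \tag{17}$$

Choose $y$ as in (15). Let $A_0$ and $A$ be the multiplier masses of the lever and the bulk with this label. Then
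$$\langle w_y,e'_j\rangle=at_jA_0,\qquad\langle w_y,e_j\rangle=a(t_j^rA_0-\tau A).$$
By Lemma 13(a), it suffices to rule out $\langle w_y,e_j\rangle\le0$. Assume this inequality.

The margin at the lever is then at most $t_j^2A_0$. So either $A_0\ge1/(2t_j^2)$, or $C<\infty$ and each sample point of label $y$ at the lever has multiplier at least $2^{1-q}C/m$. Since $Ct_j^{r\theta+2}\ge1$,
$$A_0\ge\min\{1/(2t_j^2),\ 2^{1-q}Cp_j/6\}\ge c\,a^{2\theta+1}t_j^{-2}.$$
It follows that

$$\tau A\ge t_j^rA_0\ge c'a^{2\theta+1}D^{-2}t^{r-2}. \tag{18}$$

On the other hand, Lemma 13(b) and (17) give
$$\tau A\le c\,a^{-2}D^{2+2/s}\min\{m^{2/s}\tau^{1+2\theta/s},\ C\tau^{1+\theta}\}.$$
Write $\tau=\eta\Psi^{1/\theta}$, where $\eta\le1$. We claim that the minimum is at most $\eta t^{r-2}$.

If the second term attains the maximum in the definition of $\Psi$, then $m^{2/s}\tau^{1+2\theta/s}\le\eta t^{r-2}$ by substitution. Otherwise $t^{r\theta}$ exceeds that term, which is at least $1/m$. In this case $C=t^{-r\theta-2}$ and $\tau\le\eta t^r$, so $C\tau^{1+\theta}\le\eta t^{r-2}$. This proves the claim.

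By (16), we obtain $\tau A\le c\lambda a^{2\theta+1}D^{-2}t^{r-2}$. For small $\lambda$ this contradicts (18). ■

**Proof of Theorem 3(b).** Use one block with $a_1=1$, $t_1=t$ and $\tau_1=\lambda\Psi^{1/\theta}$, and take $D=1$. Then $mp_1\ge1/4$. Split the sample into two parts of size at least $m/3$. Count the positive lever points in the first part and the negative ones in the second. These counts are independent binomial variables with means at least $mp_1/3\ge1/12$. By the Paley–Zygmund inequality, each exceeds half its mean with probability at least $1/52$. Thus $\pi_1\ge52^{-2}$, and Lemma 14 gives the result. ■

**Proof of Theorem 3(c).** Index the blocks by pairs $j=(i,k)$ of nonnegative integers, and set
$$t_j=2^{-i},\qquad\tau_j=2^{-k},\qquad a_j=\big(2(i+1)(k+1)\big)^{-2/\min\{s,1\}}.$$
The summability condition holds, and the resulting pair $(K,\rho)$ does not depend on $m$ or $C$.

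Let $m\ge3$ and $D=(\log m)^{p'}$, where $p'r\theta>4(2\theta+1)/\min\{s,1\}$. Choose $i$ with
$$\min\{1,Dt\}\le2^{-i}<2\min\{1,Dt\},$$
and let $k$ be the least integer for which (16) holds. Since $t\ge m^{-1/(r\theta)}$ and $\Psi\ge1/m$, both $i$ and $k$ are $O(\log m)$. Hence $a_j\ge c(\log m)^{-4/\min\{s,1\}}$, and
$$mp_j\ge\tfrac14a_j^{2\theta+1}\min\{m,D^{r\theta}\}\to\infty .$$
Chebyshev's inequality gives $\pi_j\to1$.

Because $\lambda<1$, we have $k\ge1$. Minimality of $k$ then gives $\tau_j\ge\frac12\lambda a_j^{2\theta+3}D^{-4-2/s}\Psi^{1/\theta}$. The lower bound in Lemma 14 is therefore at least $(\log m)^{-p}\Psi$ for a suitable $p$ and all large $m$. All these estimates are uniform in $C$. ■

## 7. Inconsistency of the Hard Margin Classifier

To keep the error bounded away from zero, we use one bulk of fixed mass together with levers of all lengths.

**Proof of Theorem 4(c).** Let $e,e'$ be orthonormal vectors orthogonal to $W$. In (14), take
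$$U=\{v(e'+e):0\le v\le1\}\ \cup\ \{\psi(\omega)-e:\omega\in\Omega\}.$$
Give each part mass $1/2$, with $\operatorname{Prob}\{v\le\tau\}=\tau^\theta$ for $0\le\tau\le1$ and $\omega\sim\mu$. Lemma 12(a) gives (4). The function $F(u,y)=\frac y4\langle u,2e'-e\rangle$ has norm at most $1$, and its margins are $v/4$ and $1/4$. Thus (2) and (3) hold with $r=1$.

Let $C=\infty$. Suppose that both labels occur among the lever points, and choose $y$ as in (15). Let $v_y$ be the smallest lever length with this label. With $A$ and $I$ as in Lemma 13,
$$\langle w_y,e\rangle=\langle w_y,e'\rangle-A.$$
If $\langle w_y,e\rangle\le0$, then $\langle w_y,e'\rangle\le A\le2I^2$. The margin constraint at the shortest lever then gives $1\le2v_yI^2$. So, by Lemma 13(a),

$$2v_yI^2<1\quad\Longrightarrow\quad\mathcal R(\operatorname{sgn}f_{\mathbf z})\ge\frac1{4L}. \tag{19}$$

Attach an independent $\omega_i\sim\mu$ to every sample index, and use it only when that point falls in the bulk. Then $I\le I(\omega_1,\dots,\omega_m)$. The latter is at most $2c_2m^{1/s}$ with probability at least $1/2$, independently of the labels and the levers.

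A sample point is a lever with a prescribed label and $v<m^{-2/s}/(8c_2^2)$ with probability at least $cm^{-2\theta/s}$. This is at least $c/m$, because $\theta\le s/2$. Hence, for $m\ge2$, such levers occur with both labels with probability bounded away from zero. The conclusion follows from (19). ■

**Remark 15** *Consider the same example with $s/2<\theta<s<2$. The exact hard margin classifier is consistent by Theorem 4(b). Nevertheless, with probability tending to one, there is a feasible function whose margin is $1-o(1)$ times the maximum and whose error is at least $1/(4L)$.*

To see this, let $y$ be as above. If $\langle w_y,e\rangle>0$, take $f_{\mathbf z}$ itself. Otherwise replace the $e$-coordinate of $w_y$ by $1$ and its $W$-component by $3g_0$, where $g_0$ attains $I$. The lever margins increase, and the bulk training margins with label $y$ are at least $3-1-1=1$. The new function is therefore feasible, and the argument of Lemma 13(a) gives the stated error. The squared norm increases by at most $1+9I^2$, which is $O(m^{2/s})$ in probability. This is negligible compared with $\|f_{\mathbf z}^*\|_K^2\ge1/(2v_y^2)$, since $v_y=O(m^{-1/\theta})$ in probability and $\theta<s$.

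## Appendix A. Construction of the Auxiliary Space

**Proof of Lemma 12.** Put $\nu=1/s>1/2$, so that $L>2\nu$. Let $\Omega=\{1,\dots,L\}\times[0,1]$ with the uniform measure $\mu$, and let
$$W=\Big\{g=(g_1,\dots,g_L)\in(H^\nu[0,1])^L:\ \sum_lg_l=0\Big\},\qquad g(l,x)=g_l(x).$$
Since $H^\nu$ embeds in a Hölder space, point evaluation is represented by a continuous map $\psi:\Omega\to W$.

By Birman and Solomyak (1967), for $\nu>1/2$ the unit ball of $H^\nu[0,1]$ has covering numbers in $C[0,1]$ at most $\exp\{c\eta^{-1/\nu}\}$. This gives (a). At each $x$, at least one of the $L$ values $g_l(x)$ is nonpositive. This gives (b).

For (c), we may assume $n\ge1$. Write $\omega_i=(l_i,x_i)$. Call a dyadic subinterval $Q$ of $[0,1]$ *sparse* if its concentric triple contains fewer than $L$ of the $x_i$. The $x_i$ are almost surely distinct, so all sufficiently short dyadic intervals are sparse. The maximal sparse intervals therefore form a finite cover of $[0,1]$.

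For each maximal sparse $Q$, choose an index $l_Q$ that does not occur among the sample points in its triple. Let $v_Q\in\mathbb R^L$ have entry $1-L$ in position $l_Q$ and entry $1$ elsewhere. Let $\varphi_Q\ge0$ be a translate and dilate of one fixed smooth function, equal to $1$ on $Q$ and supported in the triple of $Q$. Set
$$g=\sum_Qv_Q\varphi_Q\in W.$$
At each sample point every term is nonnegative, and at least one term equals $1$. Hence $I\le\|g\|$.

Let $N_j$ count the maximal sparse intervals of length $2^{-j}$, and let $g^{(j)}$ be their contribution to $g$. The supports at one level have bounded overlap, so
$$\|g^{(j)}\|_{H^k}\le c\,N_j^{1/2}2^{j(k-1/2)}\qquad\text{for }k=0\text{ and }k=\lceil\nu\rceil .$$
The interpolation inequality for Sobolev norms gives the same estimate for $k=\nu$.

For $j\ge1$, the parent of a maximal sparse interval is not sparse, and its triple has length $6\cdot2^{-j}$. Thus
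$$E\,N_j\le2^j\min\{1,(6n2^{-j})^L\},$$
which also holds for $j=0$. By Jensen's inequality and $L/2>\nu$,
$$E\,I\le c\sum_{j\ge0}2^{j\nu}\min\{1,(6n2^{-j})^{L/2}\}\le c\,n^\nu.\qquad■$$
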